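# Adaptive Smoothness Weighting Can Diverge at Arbitrarily Small Step Sizes: Two versus Three Perturbation Types

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial training against $P$ perturbation types minimizes an average of $P$ losses. Xiao et al. (2022a) bounded its excess risk when each loss has a step size at most the inverse of its smoothness constant. They then proposed an adaptive algorithm, ADT, which replaces the unknown constants by the current loss values. We show that their guarantee cannot be extended to ADT.

We study full-batch ADT on squares of $P$ affine functions with linearly independent gradients. The base step sizes may follow any predetermined schedule whose supremum is below the inverse smoothness of the average risk $R$. From a suitable Gaussian start, at every time $T$,
$$\mathbb E\log\frac{R(\theta^T)}{R(\theta^0)}=0\quad(P=2),\qquad \mathbb E\Big(\frac{R(\theta^0)}{R(\theta^T)}\Big)^{(P-2)/2}=1\quad(P\ge3).$$
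For $P\ge2$ and every constant step size in this range, the risk is unbounded from almost every start. Its exponential growth rate is exactly zero for $P=2$. For $P\ge3$, orthogonal gradients and every sufficiently small constant step size, it grows exponentially. When $P=3$, this divergence persists for strictly positive losses, with high probability from a distant Gaussian start.

## 1 Introduction

Small, deliberately chosen changes to an input can alter the prediction of a neural network (Szegedy et al., 2014). Adversarial training (Madry et al., 2018) defends against one family of such changes. Adversarial training for multiple perturbations (ATMP; Tramèr and Boneh, 2019) defends against $P$ families at once, usually the $\ell_1$, $\ell_2$ and $\ell_\infty$ balls.

The $P$ adversarial losses can have different smoothness constants $\beta_p$. Xiao et al. (2022a) give each loss its own step size $\alpha_p\le1/\beta_p$ and bound the resulting excess risk. Since $\beta_p$ is unknown, their algorithm ADT makes $\alpha_p$ inversely proportional to the current value of the $p$-th loss. They derive this rule from the descent lemma, assuming that all losses vanish at a common minimizer. Their theorems do not cover it, which leaves a question:

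> *When the losses are convex and have a common zero, does ADT converge if its base step size is small enough?*

We show that it need not, even for least squares. Two effects compete at base step size $\alpha$. A typical step reduces the distance to the solution by a fraction of order $\alpha$. A large jump occurs when one loss is far below the others, and the directions where this happens also have measure of order $\alpha$. Reducing $\alpha$ weakens both effects equally, so the outcome depends on the exact constants.

We make three contributions.

1. We find an exact invariant measure for ADT on least squares with one equation per perturbation type, the equations being linearly independent (Lemma 4.1).
2. We deduce the two identities in the abstract, and unboundedness of the risk from almost every start. These results cover every constant step size that Xiao et al. allow for uniform weights (Theorems 5.1 and 5.2).
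3. For orthogonal equations and small constant steps, we show that divergence is exponential exactly when $P\ge3$. In that case even the best iterate is unlikely to reduce the risk by a large factor (Theorem 5.3). For $P=3$, adding positive constants to the losses does not prevent divergence from distant starts (Theorem 5.4).

## 2 Related Work

**Adversarial training for multiple perturbations.** Tramèr and Boneh (2019) and Maini et al. (2020) study ways to combine attacks. The bounds of Xiao et al. (2022a) build on Hardt et al. (2016). Xiao et al. (2022b) prove stability lower bounds for adversarial training that come from non-smoothness. Our losses are smooth, and the failure is one of optimization.

**Loss-dependent weights.** Weights inversely proportional to the losses also arise from the geometric mean objective (Chennupati et al., 2019) and from uncertainty weighting with optimal variances (Kendall et al., 2018). The guarantees of Chen et al. (2023) and He et al. (2024) concern other rules, whose weights stay in a simplex. The closest negative result we know is that of Orabona and D'Orazio (2025): Polyak-type steps on a single objective can fail to converge when the optimal value is underestimated. In Theorems 5.1–5.3, the optimal values that ADT assumes are correct. We know of no earlier convergence or divergence theorem for ADT.

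**Boole-type maps.** For a constant $q>0$, Boole's map $x\mapsto x-q/x$ preserves Lebesgue measure (see Adler and Weiss, 1973). Aomoto and Forrester (2000) extended this to hyperplane arrangements, and their identity is the closest precedent for Lemma 4.1. In ADT, $q$ depends on the state, which changes both the number of preimages and the invariant measure.

Several of our tools are borrowed. Finding one critical point in each chamber follows Varchenko (1995). The Euler–Jacobi formula and Kronecker's interpolation argument are classical, and Martínez and Ortega-Moreno applied the former to products of linear forms in work on the polarization problem. For $P=2$ we use the ergodic theory of inner functions (Aaronson, 1978). Pronzato et al. (2000) developed the study of optimization methods through their rescaled dynamics.

## 3 Preliminaries of Adaptive Smoothness Weighting

Let $B_1,\dots,B_P$ be closed perturbation balls and let $g(\theta,z)$ be the loss. Our data distribution is a point mass at one example $z$, so empirical and population risks coincide. Write
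$$h^p(\theta)=\max_{\delta\in B_p}g(\theta,z+\delta),\qquad R(\theta)=\frac1P\sum_{p=1}^Ph^p(\theta).$$

**Smoothness-weighted training.** The update is
$$\theta^{t+1}=\theta^t-\frac1P\sum_{p=1}^P\alpha_p^t\nabla h^p(\theta^t).\tag{3.1}$$
Suppose each $h^p$ is convex and $\beta_p$-smooth. Theorem 5.1 of Xiao et al. (2022a) allows a common step size $\alpha\le1/\beta_{avg}$, where $\beta_{avg}=\frac1P\sum_p\beta_p$. Their Theorems 5.2 and 5.3 allow separate step sizes $\alpha_p\le1/\beta_p$.

**The adaptive rule (ADT).** Given a base schedule $(\alpha_t)$, their Algorithm 1 runs (3.1) with
$$\alpha_p^t=\alpha_t\,\frac{R(\theta^t)}{h^p(\theta^t)}.\tag{3.2}$$
For $P=1$ this is gradient descent. From now on $P\ge2$.

## 4 Invariance Analysis

**Case study: one equation per perturbation type.** We consider the following losses, which have the common zero used to derive (3.2).

**Assumption 4.1.** The losses are $h^p(\theta)=\frac12\langle v_p,\theta-\theta^*\rangle^2$, where $v_1,\dots,v_P$ are linearly independent.

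They are adversarial losses for the standard threat model.

**Proposition 4.1.** *Suppose each $B_p$ has a point outside all the other balls. Then any nonnegative, convex, smooth functions $h^1,\dots,h^P$ arise from a single loss $g$ that is smooth, and convex in $\theta$. The condition holds for the radii $(\epsilon_1,\epsilon_2,\epsilon_\infty)=(12,0.5,0.03)$ in dimension $3072$ used by Xiao et al. (2022a).*

See A.1 for the proof.

The updates lie in the span of the $v_p$, so we take $\theta\in\mathbb R^P$ and $\theta^*=0$. The excess risk is then
$$R(\theta)=\tfrac12\theta^\top H\theta,\qquad H=\frac1P\sum_pv_pv_p^\top.$$
Let $\mu$ and $\beta$ be the smallest and largest eigenvalues of $H$. Since $\beta_p=\|v_p\|^2$, we have $\beta<\operatorname{tr}H=\beta_{avg}$.

Call a predetermined positive schedule *admissible* if $\sup_t\alpha_t<1/\beta$. This includes every positive schedule with $\alpha_t\le1/\beta_{avg}$. Fixed weights $0<\alpha_p\le1/\beta_p$ give linear convergence, because the matrix $I-\frac1P\sum_p\alpha_pv_pv_p^\top$ has spectrum in $[0,1)$.

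One ADT step with base step size $\alpha$ is the map
$$F(\theta)=\theta-Q(\theta)\sum_p\frac{v_p}{\langle v_p,\theta\rangle},\qquad Q(\theta)=\frac{2\alpha}{P}R(\theta).\tag{4.1}$$
It satisfies $F(c\theta)=cF(\theta)$ for $c\ne0$, and
$$\langle\theta,F(\theta)\rangle=\|\theta\|^2-PQ(\theta),\qquad \alpha\mu\|\theta\|^2\le PQ(\theta)\le\alpha\beta\|\theta\|^2.\tag{4.2}$$

**Running ADT backwards.** Let $u_1,\dots,u_P$ be the basis dual to $v_1,\dots,v_P$. Define the measure
$$m(d\theta)=\frac{d\theta}{R(\theta)}.$$

**Lemma 4.1 (Invariant measure).** *Under Assumption 4.1, let $0<\alpha<1/\beta$, and suppose $\langle u_p,y\rangle\ne0$ for all $p$. Then $y$ has exactly $2^P-1$ preimages $x$ under $F$. The numbers*
$$\pi(x\mid y)=\frac{R(y)}{R(x)\det DF(x)}$$
*are positive and satisfy*
$$\sum_x\pi(x\mid y)=1,\qquad\sum_x\pi(x\mid y)\,x=y.$$
*Write $\mathbb E_y$ for expectation over $X\sim\pi(\cdot\mid y)$. For all measurable $f,\varphi\ge0$,*
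$$\int f(F(\theta))\,\varphi(\theta)\,m(d\theta)=\int f(y)\,\mathbb E_y\varphi(X)\,m(dy).\tag{4.3}$$
*In particular, $F$ preserves $m$.*

The proof is in A.2. Preimages of null sets are null, so ADT never divides by zero from almost every start. The measure $m$ does not depend on $\alpha$, which lets us treat varying schedules.

Repeatedly drawing a preimage from $\pi$ gives a martingale, which we call the *backward chain*. By (4.2) and Jensen's inequality,
$$\mathbb E_y\|X\|^2=\|y\|^2+P\,\mathbb E_yQ(X)\ge(1+\alpha\mu)\|y\|^2,\qquad\|X\|\le\frac{\|y\|}{1-\alpha\beta}.\tag{4.4}$$

## 5 Excess Risk Lower Bounds

Write $R_t=R(\theta^t)$. In Theorems 5.1–5.3, expectations and probabilities refer to $\theta^0\sim\mathcal N(0,H^{-1})$. "Almost every" refers to Lebesgue measure, so those conclusions hold for any initialization with a density.

### 5.1 Two Perturbation Types

With two types, progress and jumps cancel exactly.

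**Theorem 5.1 (Zero rate).** *Under Assumption 4.1, let $P=2$.*

1. *For every admissible schedule and every $T$, $\ \mathbb E\log(R_T/R_0)=0$.*
2. *For every constant step size $0<\alpha<1/\beta$ and almost every $\theta^0$,*
$$\lim_{t\to\infty}\frac{\log R_t}{t}=0,\qquad\liminf_{t\to\infty}|R_t-R_0|=0,\qquad\sup_tR_t=\infty.$$

See A.3 for the proof.

### 5.2 Three or More Perturbation Types

**Theorem 5.2 (No admissible schedule converges).** *Under Assumption 4.1, let $P\ge3$ and fix an admissible schedule.*

1. *For every $T$,*
$$\mathbb E\,(R_0/R_T)^{(P-2)/2}=1.$$
*Hence $\Pr(R_T\le\varepsilon R_0)\le\varepsilon^{(P-2)/2}$ for all $\varepsilon>0$.*
2. *For almost every $\theta^0$, the risk does not tend to zero. If $\sum_t\alpha_t=\infty$, then $\sup_tR_t=\infty$ for almost every $\theta^0$.*

The proof is in A.4. The conserved quantities have the form of the radial harmonic functions $\log\|x\|$ in the plane and $\|x\|^{2-P}$ in $\mathbb R^P$. These functions separate recurrence from transience in Pólya's theorem on random walks. The next result shows that ADT has the same threshold.

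**Theorem 5.3 (Exponential divergence).** *Under Assumption 4.1, let $P\ge3$ and let the $v_p$ be orthogonal. Fix $0<\sigma<(P-2)/2$. There are $\alpha_0,c,C>0$, depending only on $\sigma$, $P$ and $\beta_1,\dots,\beta_P$, such that the following hold for every constant step size $0<\alpha\le\alpha_0$.*

1. *$\mathbb E\,(R_0/R_t)^\sigma\le Ce^{-c\alpha t}$ for all $t$.*
2. *$\liminf_{t\to\infty}\frac1t\log R_t\ge c\alpha$ for almost every $\theta^0$.*
3. *$\Pr(\inf_tR_t\le\varepsilon R_0)\le C\varepsilon^\sigma$ for all $\varepsilon>0$.*

The condition $P\ge3$ is necessary by Theorem 5.1. The range of $\sigma$ in part 1 is optimal by Theorem 5.2.

The proof, in A.6, rests on a drift inequality for the backward chain. Use orthonormal coordinates along the $v_p$, and let $|x|_{(2)}$ be the second largest of $|x_1|,\dots,|x_P|$.

**Lemma 5.1 (Drift).** *Let $P\ge3$ and let the $v_p$ be orthogonal. For every sufficiently small $\nu\in(0,1/4)$ there are $K,c,\alpha_0>0$ such that, for $0<\alpha\le\alpha_0$, the function*
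$$\varphi(x)=\|x\|_{3/2}^{-\nu}+K\alpha\,|x|_{(2)}^{-\nu}$$
*satisfies $\mathbb E_y\varphi(X)\le(1-c\alpha)\varphi(y)$ whenever all coordinates of $y$ are nonzero.*

See A.5 for the proof.

### 5.3 Strictly Positive Losses

Divergence does not require the denominators in (3.2) to approach zero.

**Theorem 5.4.** *Let $P=3$ and $h^p(\theta)=\frac{\beta_p}2(\theta_p^2+b_p)$, with $\beta_p>0$ and $b_p\ge0$. There are $\alpha_0,c>0$, depending only on the $\beta_p$, with the following property. For every constant step size $0<\alpha\le\alpha_0$, ADT started from $\theta^0\sim\mathcal N(0,D^2I)$, $D\ge1$, satisfies*
$$\Pr\Big(\liminf_{t\to\infty}\frac{\log R_t}{t}\ge c\alpha\Big)\ge1-\frac{C}{\sqrt D}.$$
*Here $C$ depends on $\alpha$, the $\beta_p$ and the $b_p$, but not on $D$. The same holds if the constants are added only to the denominators in (3.2).*

The proof is in A.7.

## 6 Discussion

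**Early stopping and weight averaging.** Xiao et al. use both. Part 3 of Theorem 5.3 applies to every stopping rule. Their average obeys $\theta_{swa}^{t+1}=\gamma\theta_{swa}^t+(1-\gamma)\theta^t$ with $\gamma<1$. Solving for $\theta^t$ shows that it is unbounded whenever the iterates are.

**Lipschitz losses.** The bounds of Xiao et al. assume a global Lipschitz constant. To meet this assumption, replace $x^2/2$ in Assumption 4.1 by the Huber function with threshold $M$. The run is unchanged until some $|\langle v_p,\theta^t\rangle|$ exceeds $M$. Thus, whenever Theorem 5.1 or 5.2 gives $\sup_tR_t=\infty$, the Huber risk exceeds $M^2/(2P)$ at some time. This holds from almost every start, however close to $\theta^*$.

**A rule that converges.** Unbounded weights alone do not explain the failure. Let the $h^p$ be any nonnegative, convex, $\beta_p$-smooth functions with a common zero $\theta^*$. Use $\alpha_p=\alpha\sqrt{R/h^p}$, omitting terms with $h^p=0$, and write the update as $\theta-\alpha d$. The standard inequalities $\|\nabla h^p\|^2\le2\beta_ph^p$ and $\langle\nabla h^p,\theta-\theta^*\rangle\ge h^p$ give
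$$\|d\|^2\le2\beta_{avg}R,\qquad\langle d,\theta-\theta^*\rangle\ge R/\sqrt P.$$
For $\alpha\le1/(2\sqrt P\beta_{avg})$, each step therefore lowers $\|\theta-\theta^*\|^2$ by at least $\alpha R/\sqrt P$. Hence $\sum_tR_t\le\sqrt P\,\|\theta^0-\theta^*\|^2/\alpha$.

**Scope.** We analyze the algorithm as written, with full gradients and no momentum, on losses with rank-one Hessians. Our results do not contradict the theorems of Xiao et al., since ADT violates $\alpha_p\le1/\beta_p$, and they make no prediction about the CIFAR experiments. The loss in Proposition 4.1 is not concave in the input. Xiao et al. use concavity only to obtain smoothness of $h^p$, which holds here directly.

## 7 Conclusion

Loss values cannot replace smoothness constants in the excess risk bounds for smoothness-weighted training. On least squares with independent equations, one per perturbation type, ADT has unbounded risk from almost every start at every admissible constant step size. With orthogonal equations and small steps, three types are necessary and sufficient for exponential divergence. Whether divergence is exponential for all independent equations and all admissible constant steps when $P\ge3$ remains open.

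## A Proofs

### A.1 Proof of Proposition 4.1

Choose $\delta_p\in B_p$ outside the other balls. Let $\chi_p$ be a smooth bump function with values in $[0,1]$ that equals $1$ at $\delta_p$ and vanishes on the other balls. Set $g(\theta,z+\delta)=\sum_p\chi_p(\delta)h^p(\theta)$. On $B_p$ this is $\chi_p(\delta)h^p(\theta)$, whose maximum is $h^p(\theta)$.

For the stated radii, take
$$\delta_1=(12,0,\dots,0),\qquad\delta_2=(0.1,0.005,\dots,0.005),\qquad\delta_\infty=(0.03,\dots,0.03).\qquad\square$$

### A.2 Proof of Lemma 4.1

We use two classical facts (Griffiths and Harris, 1978, Chapter 5). Let $f=(f_1,\dots,f_P)$ be quadratic polynomials on $\mathbb C^P$ whose degree-two parts have no common nonzero root.

- **Bézout's theorem.** The system $f=0$ has $2^P$ roots, counted with multiplicity.
- **The Euler–Jacobi formula.** If all roots are simple, then $\sum_{f(x)=0}G(x)/\det Df(x)=0$ for every polynomial $G$ of degree at most $P-1$.

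**Step 1: real preimages.** The hyperplanes $\langle v_p,x\rangle=0$ cut $\mathbb R^P$ into $2^P$ open chambers. Fix a chamber and $q>0$. The strictly convex function $\frac12\|x-y\|^2-q\sum_p\log|\langle v_p,x\rangle|$ has a unique minimizer $x(q)$ there. It is smooth in $q$ and satisfies
$$x-q\,n(x)=y,\qquad n(x)=\sum_p\frac{v_p}{\langle v_p,x\rangle}.$$
Taking the inner product with $x$ gives $\|x\|^2=\langle x,y\rangle+Pq$. Hence $\|x(q)\|^2/(Pq)\to1$ as $q\to\infty$. By (4.2), $Q(x(q))<q$ for large $q$.

In all chambers but one, some $\langle v_p,x\rangle$ has the sign of $\langle u_p,y\rangle$. Since $\langle u_p,x\rangle=\langle u_p,y\rangle+q/\langle v_p,x\rangle$, the point $x(q)$ then stays bounded away from $0$. So $Q(x(q))>q$ for small $q$.

In each of these $2^P-1$ chambers, take the smallest positive root of $q-Q(x(q))$. It gives a preimage $x$ of $y$. Put
$$S=I+q\sum_p\frac{v_pv_p^\top}{\langle v_p,x\rangle^2}.$$
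Then $dx/dq=S^{-1}n(x)$ and $DF(x)=S-n(x)\nabla Q(x)^\top$. Therefore
$$\det DF(x)=\det S\cdot\frac{d}{dq}\big(q-Q(x(q))\big)\ge0.\tag{A.1}$$

**Step 2: there are no other preimages.** Define
$$f_p(x)=\langle v_p,x\rangle\langle u_p,x-y\rangle-Q(x),$$
extended to $\mathbb C^P$ as a polynomial. Let $\Lambda(x)$ be the matrix with rows $\langle v_p,x\rangle u_p^\top$. Off the hyperplanes, $f(x)=\Lambda(x)(F(x)-y)$.

If the degree-two parts all vanish at $x\in\mathbb C^P$, then
$$\|x\|^2=\sum_p\overline{\langle v_p,x\rangle}\,\langle u_p,x\rangle\le P|Q(x)|\le\alpha\beta\|x\|^2,$$
so $x=0$. Thus Bézout's theorem applies.

The origin and the points from Step 1 are $2^P$ distinct roots of $f$. They therefore form the whole root set $Z$, and all are simple. At a preimage, $\det Df=\det\Lambda\cdot\det DF$, so (A.1) is strict.

**Step 3: interpolation.** Let $\Theta(x,x')$ be the matrix whose $p$-th row is the transpose of
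$$\langle v_p,x\rangle u_p+\langle u_p,x'-y\rangle v_p-\frac\alpha PH(x+x').$$
Then $f(x)-f(x')=\Theta(x,x')(x-x')$ and $\Theta(x,x)=Df(x)$. In particular, $\det\Theta(x,x')=0$ for distinct $x,x'\in Z$.

For an affine function $\ell$, consider the polynomial
$$I_\ell(x')=\sum_{x\in Z}\ell(x)\frac{\det\Theta(x,x')}{\det Df(x)}.$$
It agrees with $\ell$ on $Z$. Since $\det\Theta$ has total degree at most $P$, a monomial of degree at least two in $x'$ has a coefficient of degree at most $P-1$ in $\ell(x)\det\Theta(x,x')$. By the Euler–Jacobi formula, $I_\ell$ is affine.

The set $Z$ contains the origin and meets all chambers but one. A hyperplane through the origin misses at least two opposite chambers. So $Z$ lies in no affine hyperplane, and $I_\ell=\ell$.

**Step 4: evaluation at $x'=y$.** We have
$$\Theta(x,y)=\Lambda(x)-\frac\alpha P\mathbf 1(x+y)^\top H.$$
At $x=0$ this has rank at most one, so its determinant vanishes because $P\ge2$. At a preimage, $\Lambda(x)(x-y)=Q(x)\mathbf 1$, and so
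$$\det\Theta(x,y)=\det\Lambda(x)\Big(1-\frac{Q(x)-Q(y)}{Q(x)}\Big)=\det\Lambda(x)\,\frac{R(y)}{R(x)}.$$
Hence $\ell(y)=\sum_x\pi(x\mid y)\ell(x)$ for every affine $\ell$. This proves both sum formulas.

Finally, $\det DF$ is a nonzero rational function, so it vanishes only on a null set. The change of variables formula gives (4.3). $\square$

### A.3 Proof of Theorem 5.1

Identify $\theta\in\mathbb R^2$ with $\xi\in\mathbb C$ by a real-linear map such that $R=|\xi|^2$. Then $\langle v_p,\theta\rangle=c_p\xi+\bar c_p\bar\xi$ with $c_p\ne0$. The point $\zeta=\xi/\bar\xi$ on the unit circle records the line through $\theta$. It is uniformly distributed at time $0$.

For suitable constants $d_p$, one step $\xi\mapsto\xi'$ satisfies
$$\frac{\xi'}{\xi}=1-\sum_{p=1}^2\frac{d_p}{c_p\zeta+\bar c_p}=\frac{A_1(\zeta)}{A_0(\zeta)},\qquad\frac{\overline{\xi'}}{\bar\xi}=1-\sum_{p=1}^2\frac{\bar d_p\zeta}{c_p\zeta+\bar c_p}=\frac{A_2(\zeta)}{A_0(\zeta)}.$$
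Here $A_0=\prod_p(c_p\zeta+\bar c_p)$ has its roots on the circle. The polynomials $A_1,A_2$ have degree at most two, and $A_2(0)=A_0(0)\ne0$. Thus $\zeta'=\mathcal B(\zeta)$, where $\mathcal B=\zeta A_1/A_2$ has degree at most three and $\mathcal B(0)=0$.

By homogeneity, the three preimages in Lemma 4.1 lie on distinct lines. So all but finitely many points of the circle have three $\mathcal B$-preimages on the circle. Consequently $\mathcal B$ has degree three, and $\zeta A_1$ and $A_2$ are coprime.

No point of the open disc maps to the circle. Otherwise, by the open mapping theorem, a whole arc would have a fourth preimage. Since $\mathcal B(0)=0$, it follows that $\mathcal B$ maps the disc into itself, and $A_2$ has no root in the disc.

**Part 1.** The increment of $\log R$ is the integrable function $\psi(\zeta)=2\log|A_2(\zeta)/A_0(\zeta)|$. By Jensen's formula, its mean on the circle is $2\log|A_2(0)/A_0(0)|=0$. Every positive power of $\mathcal B$ has mean zero, so $\mathcal B$ preserves the uniform law. Both facts hold for each step size in the schedule, and summing the increments proves part 1.

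**Part 2.** By the Schwarz lemma, the iterates $\mathcal B^{\circ t}$ tend to $0$ locally uniformly in the disc. For $j\ge1$, each Fourier coefficient of $(\mathcal B^{\circ t})^j$ therefore tends to zero. So $\mathcal B$ is mixing, and Birkhoff's theorem gives $t^{-1}\log R_t\to0$ almost everywhere.

Atkinson's theorem (1976) states that the Birkhoff sums $S_t$ of an integrable mean-zero function over an ergodic probability-preserving map satisfy $\liminf_t|S_t|=0$ almost everywhere. It applies to non-invertible maps through their natural extension. Applied to $\psi$, it gives $\liminf_t|R_t-R_0|=0$.

For unboundedness, fix $\rho>0$, put $B=\{R\le\rho\}$, and let $W$ be the set of points whose orbit stays in $B$. By the recurrence just proved, almost every orbit that starts outside $B$ is outside $B$ infinitely often. Hence $m(F^{-t}W\setminus B)=0$ for all $t$.

By (4.3), the backward chain from almost every $y\in W$ then stays in $B$ almost surely. But (4.4) shows that its second moment after $t$ steps is at least $(1+\alpha\mu)^t\|y\|^2$. So $m(W)=0$. Taking $\rho=1,2,\dots$ finishes the proof. $\square$

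### A.4 Proof of Theorem 5.2

Let $F_{t,t'}$ be the map from time $t$ to time $t'$. It is homogeneous of degree one and preserves $m$.

**Part 1.** Write $\theta=\rho\omega$ with $\rho>0$ and $R(\omega)=1$. Let $d\omega$ be the law of $\theta^0/\sqrt{R_0}$. Up to a constant factor, $m=\rho^{P-3}d\rho\,d\omega$. Integrating in $\rho$ gives
$$1=\frac{m\{R\circ F_{0,T}\le1\}}{m\{R\le1\}}=\int R(F_{0,T}\,\omega)^{-(P-2)/2}\,d\omega=\mathbb E\,(R_0/R_T)^{(P-2)/2}.$$
Markov's inequality gives the probability bound.

**Part 2.** By part 1 and Fatou's lemma, the event $R_t\to0$ has probability zero.

Now suppose $\sum_t\alpha_t=\infty$. Let $B$ be the Euclidean ball of radius $\rho$ about the origin. Since $P\ge3$, $m(B)<\infty$. Let $W_t$ be the set of points from which the run started at time $t$ stays in $B$ forever.

For $t<t'$ we have $W_t\subseteq B\cap F_{t,t'}^{-1}W_{t'}$. By (4.3),
$$m(W_{t'})-m(W_t)\ge\int_{W_{t'}}\Pr\nolimits_y(\|X\|>\rho)\,m(dy),\tag{A.2}$$
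where $X$ is the endpoint of the backward chain run from time $t'$ to time $t$. In particular, $m(W_t)$ is nondecreasing.

Suppose $m(W_0)>0$. Choose $\rho'>0$ with $m\{\|y\|\le\rho'\}\le m(W_0)/2$. Given $t$, let $t'$ be the first time with
$$\sum_{t\le j<t'}\alpha_j\ge\frac{2\rho^2}{\mu\rho'^2}.$$
For $\rho'\le\|y\|\le\rho$, (4.4) gives $\mathbb E_y\|X\|^2\ge2\rho^2$. It also gives $\|X\|\le M$ with $M$ independent of $t$, because the sum overshoots by at most $1/\beta$ and $\sup_j\alpha_j\beta<1$. Hence $\Pr_y(\|X\|>\rho)\ge\rho^2/M^2$.

By (A.2), $m(W_{t'})\ge m(W_t)+\rho^2m(W_0)/(2M^2)$. Repeating this contradicts $m(W_t)\le m(B)$. So $m(W_0)=0$ for every $\rho$. $\square$

### A.5 Proof of Lemma 5.1

For $u>-1$, define
$$r_\lambda(u)=\frac{(1+u)^{-\lambda}-1}{\lambda}+u\quad(\lambda>0),\qquad r_0(u)=u-\log(1+u).$$
These functions are nonnegative and vanish to second order at $0$.

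**Step 1: an inequality on the simplex.** We claim that there is $\kappa<1/2$ such that, for all small $\lambda\ge0$ and all positive $s_1,\dots,s_P$ with sum one,
$$\sum_ps_p^{-4/3}r_\lambda(-s_p)\le\kappa\sum_ps_p^{-1/3}.\tag{A.3}$$

For $0\le\lambda\le1/4$ we have $r_\lambda(-s)\le Cs^2(1-s)^{-1/4}$. The ratio of the two sums is therefore at most $C(\min_ps_p)^{1/12}$. It extends by zero to the boundary of the simplex, continuously in $(s,\lambda)$. By compactness, it suffices to show
$$\sum_p\gamma(s_p)>0,\qquad\gamma(s)=s^{-4/3}\big(s/2-r_0(-s)\big).$$

The ratio $r_0(-s)/s^2$ is increasing. It is below $1$ at $s=1/2$ and below $7/4$ at $s=0.9$. So for $s\le1/2$,
$$\gamma(s)\ge\phi(s):=s^{-1/3}(1/2-s)\ge0,$$
and $\phi$ is convex and decreasing.

Order $s_1\ge s_2\ge\cdots$. If $s_1\le1/2$, the sum is at least $\phi(s_3)\ge\phi(1/3)>0$. Otherwise put $s=s_1$. Since $P\ge3$,
$$\sum_{p\ge2}\gamma(s_p)\ge\phi(s_2)+\phi(s_3)\ge2\phi\Big(\frac{1-s}2\Big)=2^{1/3}s(1-s)^{-1/3}.$$
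It remains to check that
$$r_0(-s)<s/2+2^{1/3}s^{7/3}(1-s)^{-1/3}.$$
For $1/2<s\le0.9$, the right side exceeds $(1/2+2^{1/3})s^2>7s^2/4$. For $s>0.9$, put $z=(1-s)^{-1/3}$. The right side exceeds $0.9z$, while
$$r_0(-s)=3\log z-s\le0.9z+3\log(10/3)-3-s<0.9z.$$
This proves (A.3).

**Step 2: the preimages.** Put $\lambda=2\nu/3$, with $\nu$ small enough for (A.3), and write $r=r_\lambda$. Constants, including those in $\asymp$ and $O(\cdot)$, may depend on $P$, $\nu$ and the $\beta_p$. They do not depend on $y$ or on the small step size $\alpha$.

In our coordinates,
$$F(x)_p=x_p-\frac{Q(x)}{x_p},\qquad Q(x)=\sum_pa_px_p^2,\qquad a_p=\frac{\alpha\beta_p}{P^2}.$$
By sign changes, relabeling and scaling, assume that $y_1\ge\dots\ge y_P>0$ and that the numbers $s_p=y_p^{3/2}$ sum to one. Then $y_1\asymp1$ and $q_0:=Q(y)\asymp\alpha$.

A preimage $x$ is determined by its set $J\subsetneq\{1,\dots,P\}$ of negative coordinates. Put $q=Q(x)\asymp\alpha\|x\|^2$. From $x_p(x_p-y_p)=q$ we get $x_p=y_p+e_p$ for $p\notin J$ and $x_p=-e_p$ for $p\in J$. Here $e_p>0$ solves $e_p(y_p+e_p)=q$, so
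$$e_p\asymp\frac q{y_p+\sqrt q},\qquad e_p\le\min\{\sqrt q,\ q/y_p\},\qquad y_p+e_p\ge\sqrt q.$$
We have $y_p^2\le x_p^2\le y_p^2+2q$ off $J$, and $x_p^2\le q$ on $J$. Hence
$$q=(1+O(\alpha))\sum_{p\notin J}a_py_p^2\le(1+O(\alpha))q_0.\tag{A.4}$$

Let $w_p=x_p^2/(x_p^2+q)$. Then $\det DF(x)=(1-2\sum_pa_pw_p)\prod_pw_p^{-1}$, and so
$$\pi:=\pi(x\mid y)\le\frac{C\alpha}{q}\prod_pw_p,\qquad w_p\le\frac{e_p^2}q\le\frac q{y_p^2}\quad(p\in J).\tag{A.5}$$

Now let the preimage $X$ be random, and write $\mathbb E=\mathbb E_y$. The identity $\mathbb EX=y$ gives
$$\mathbb E(X_p-y_p)^2=\mathbb Eq\ge q_0,\qquad\Pr(p\in J)\le\frac{\mathbb Ee_p}{y_p}\le(1+O(\alpha))\frac{q_0}{y_p^2}.\tag{A.6}$$

**Step 3: the first term of $\varphi$.** Put $U=\sum_p|X_p|^{3/2}-1$. Then
$$\mathbb E\|X\|_{3/2}^{-\nu}=1-\lambda\,\mathbb EU+\lambda\,\mathbb Er(U).\tag{A.7}$$
For both possible values of $x_p$,
$$|x_p|^{3/2}-\sqrt{y_p}\,x_p\ge\frac{q}{2\sqrt{y_p+e_p}}.$$
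Indeed, the left side is $q/(\sqrt{y_p+e_p}+\sqrt{y_p})$ off $J$ and $e_p(\sqrt{e_p}+\sqrt{y_p})$ on $J$. Taking expectations gives
$$\mathbb EU\ge\frac{q_0}2\sum_p(y_p+C\sqrt\alpha)^{-1/2}.\tag{A.8}$$

Next we bound $\mathbb Er(U)$. If $1\notin J$, then $U\ge-1+1/P$, so $r(U)\le C\|X-y\|^2$. By (A.4) and (A.6), these preimages contribute $O(\alpha)$.

Every preimage satisfies $r(U)\le C\|x\|^{-\nu}$. If $1\in J$ and $2\notin J$, then $\pi\le C\alpha$ and $\|x\|\ge y_2$. If $1,2\in J$, then $\pi\le C\alpha\|x\|^2/y_2^2$ and $\|x\|\le Cy_2$. Altogether,
$$\lambda\,\mathbb Er(U)\le C_1\alpha y_2^{-\nu}.\tag{A.9}$$

**Step 4: the second term of $\varphi$.** Put $\Psi(x)=|x|_{(2)}^{-\nu}$ and $\eta=y_2+\sqrt\alpha$. We apply (A.4) and (A.5) in four cases.

- If $1,2\notin J$, then $q\asymp\alpha$ and $x_1\ge x_2\ge\max\{y_2,\sqrt q\}$. So $\Psi\le\min\{y_2^{-\nu},C\eta^{-\nu}\}$.
- If $1\notin J$ and $2\in J$, then $x_1\ge|x_2|\asymp\alpha/\eta$ and $\pi\le Cx_2^2/\alpha$. So $\pi\Psi\le C(\alpha/\eta^2)^{1-\nu}\eta^{-\nu}$.
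- If $1\in J$ and $2\notin J$, then $q\asymp\alpha y_2^2$ and $x_2\ge|x_3|$. So $\pi\Psi\le C\alpha w_3|x_3|^{-\nu}\le C\alpha q^{-\nu/2}\le C\alpha^{1-\nu/2}y_2^{-\nu}$.
- If $1,2\in J$, then $q\le C\alpha y_2^2$ and $|x_2|\asymp q/y_2$. Any coordinate outside $J$ is at least $|x_2|$. So $\pi\Psi\le C\alpha(q/y_2^2)^{1-\nu}y_2^{-\nu}\le C\alpha y_2^{-\nu}$.

Summing over preimages,
$$\mathbb E\Psi(X)\le\min\{y_2^{-\nu},C\eta^{-\nu}\}+C(\alpha/\eta^2)^{1-\nu}\eta^{-\nu}+C\alpha^{1-\nu/2}y_2^{-\nu}.\tag{A.10}$$

**Step 5: points near a coordinate axis.** Set $K=4C_1$. Take $\alpha$ small enough that the last term of (A.10) is at most $y_2^{-\nu}/4$. Since $\alpha\le\eta^2$, (A.7)–(A.10) give
$$\mathbb E\varphi(X)-\varphi(y)\le-c\alpha\eta^{-1/2}+CK\alpha\eta^{-\nu}-\tfrac12K\alpha y_2^{-\nu}.$$
Because $\nu<1/2$, there is $\delta>0$ such that the first two terms sum to at most $-\alpha$ whenever $\eta\le2\delta$. So for $y_2\le\delta$ and small $\alpha$, the right side is at most $-\alpha\varphi(y)$. Fix this $\delta$.

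**Step 6: the remaining points.** Let $y_2\ge\delta$. Constants may now depend on $\delta$, and all $o(\cdot)$ terms are uniform in $y$ as $\alpha\to0$. By (A.10), $\mathbb E\Psi(X)\le\Psi(y)+o(1)$.

We sharpen (A.9). Put $\tau=\alpha^{1/5}$, and call an index $p$ *large* if $y_p\ge\tau$.

- Suppose $J$ contains at least two large indices. Then $\pi\le C\alpha q/\tau^4\le C\alpha^2\|x\|^2/\tau^4$. Since $r(U)\le C\|x\|^{-\nu}$, these preimages contribute $O(\alpha^{6/5})$ to $\mathbb Er(U)$.
- Suppose $J$ contains no large index. Then $|U|\le C\alpha/\tau+C\sqrt\tau\,\|X-y\|$ and $r(U)\le CU^2$. By (A.6), the contribution is $O(\alpha^2/\tau^2+\alpha\tau)=o(\alpha)$.
- Suppose $p$ is the only large index in $J$. Then $U=-s_p+O(\tau^{3/2})$. Also $s_p\ge\tau^{3/2}$ and $1-s_p\ge\delta^{3/2}$. Hence $r(U)\le r(-s_p)+Cs_p\tau^{3/2}$. By (A.6), the contribution is at most $(1+O(\alpha))q_0\big(y_p^{-2}r(-s_p)+C\tau\big)$.

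The sum $\Sigma=\sum_py_p^{-2}r(-s_p)$ is bounded on $\{y_2\ge\delta\}$. Therefore $\mathbb Er(U)\le q_0\Sigma+o(\alpha)$, and
$$\mathbb E\varphi(X)-\varphi(y)\le-\lambda q_0\Big[\frac12\sum_p(y_p+C\sqrt\alpha)^{-1/2}-\Sigma\Big]+o(\alpha).$$

If $y_P<\tau$, the bracket exceeds $1$ for small $\alpha$. Otherwise its first term is $(1/2-o(1))\sum_ps_p^{-1/3}$, while $\Sigma$ is the left side of (A.3). In both cases the bracket is at least a positive constant. Since $q_0\asymp\alpha$ and $\varphi(y)\le2$ for small $\alpha$, the lemma follows. $\square$

### A.6 Proof of Theorem 5.3

Choose $\nu$ in Lemma 5.1 so small that $\sigma':=(P-2-\nu)/2\ge\sigma$. Iterating (4.3) gives
$$\int\mathbf 1\{R\circ F^t\le1\}\,\varphi\,dm\le(1-c\alpha)^t\int\mathbf 1\{R\le1\}\,\varphi\,dm.$$
The function $\varphi$ is homogeneous of degree $-\nu$. In the polar coordinates of A.4, the inequality becomes
$$\int\varphi(\omega)R(F^t\omega)^{-\sigma'}d\omega\le(1-c\alpha)^t\int\varphi(\omega)\,d\omega.$$
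On $\{R=1\}$, $\varphi$ is bounded below by a positive constant. It is bounded above by the integrable function $C(|\omega_1|^{-\nu}+|\omega_2|^{-\nu})$. Both bounds are uniform in $\alpha\le\alpha_0$. This proves part 1 for $\sigma'$, and Jensen's inequality gives it for $\sigma$.

By Markov's inequality, $\Pr(R_t\le R_0e^{c\alpha t/(2\sigma)})\le Ce^{-c\alpha t/2}$. The Borel–Cantelli lemma gives part 2, after decreasing $c$.

For part 3, (4.2) gives $\|F(\theta)\|\ge(1-\alpha\beta)\|\theta\|$. This limits how fast the risk can fall: if $R_t\le2\varepsilon R_0$, then $R_{t'}\le C\varepsilon R_0$ at the last multiple $t'\le t$ of $\lceil1/\alpha\rceil$. A union bound over these multiples gives
$$\Pr\big(\inf_tR_t\le\varepsilon R_0\big)\le C\varepsilon^\sigma\sum_{j\ge0}e^{-cj}.\qquad\square$$

### A.7 Proof of Theorem 5.4

Both versions of the update have the form
$$\tilde F(x)_p=x_p-(Q(x)+b_0)\frac{x_p}{x_p^2+b_p},$$
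with $b_0=\sum_pa_pb_p$ or $b_0=0$. Let $F$, $m$ and $\varphi$ be the objects for the problem without added constants. Fix $\nu$ and $\alpha_0$ from Lemma 5.1, and decrease $\alpha_0$ so that $\sum_pa_p\le1/4$.

Let $G=\{x:\min_p|x_p|\ge M\}$ for a large $M$. We compare $\tilde F$ on $G$ with $F$. Implicit constants may depend on $\alpha$ and the $b_p$.

**Step 1: injectivity on each orthant of $G$.** By symmetry, consider the positive orthant. Suppose $\tilde F(x)=\tilde F(x')$, and put $\Delta=|Q(x)-Q(x')|$.

For $s\ge M$, the function $s/(s^2+b_p)$ is decreasing and at most $1/s$. Hence $|x_p-x'_p|\le\Delta/\max\{x_p,x_p'\}$, which gives $|x_p^2-x_p'^2|\le2\Delta$. Thus $\Delta\le2\Delta\sum_pa_p\le\Delta/2$. So $\Delta=0$ and $x=x'$.

**Step 2: comparison of preimages.** Let $x\in G$ and $\tilde F(x)=y$. Ignoring a null set and changing signs, assume all $y_p>0$. Let $J$ be the set of negative coordinates of $x$, and put $q=Q(x)$. Then
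$$x_p(x_p-y_p)=q\,(1+O(M^{-2})).$$

Let $x_p^J(q)$ be the root of $s(s-y_p)=q$ with the sign of $x_p$. The derivative of $\log|x_p^J(q)|$ with respect to $\log q$ lies in $(0,1)$. Hence $x_p=x_p^J(q)(1+O(M^{-2}))$, and
$$q-Q(x^J(q))=O(M^{-2})\,q.$$

As a function of $q$, the left side has derivative $1-2\sum_pa_pw_p\ge1/2$. If $J=\{1,2,3\}$, it tends to $0$ as $q\to0$ and so is at least $q/2$. This is impossible for large $M$.

Otherwise the left side vanishes at $Q(x^*)$, where $x^*$ is the $F$-preimage of $y$ with the same signs as $x$. It follows that $Q(x^*)=q(1+O(M^{-2}))$, and
$$x_p=x_p^*(1+O(M^{-2}))\qquad\text{for all }p.$$

The Jacobian of $\tilde F$ is
$$\det D\tilde F(x)=\Big(1-\sum_p\frac{2a_px_p^2}{(x_p^2+b_p)\,d_p}\Big)\prod_pd_p,\qquad d_p=1+(q+b_0)\frac{x_p^2-b_p}{(x_p^2+b_p)^2}.$$
Since $d_p=(1+q/x_p^2)(1+O(M^{-2}))$, this agrees with $\det DF(x^*)$ up to a factor $1+O(M^{-2})$. The values of $\varphi$ and of $Q$ at $x$ and $x^*$ also agree up to such a factor.

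By Step 1, distinct preimages $x\in G$ correspond to distinct $x^*$. Now fix $M$ large. Lemma 5.1 and a change of variables give, for all measurable $f\ge0$,
$$\int_Gf(\tilde F(x))\,\varphi(x)\,m(dx)\le\varrho\int f\varphi\,dm,\qquad\varrho=1-c\alpha/2.\tag{A.11}$$

**Step 3: the run stays in $G$ and escapes.** The initial density is at most $CD^{\nu-1}\|x\|^{-2-\nu}$. So the law of $\theta^0$ is at most $CD^{\nu-1}\varphi\,dm$. Iterating (A.11), we get for every measurable set $E$
$$\Pr(\theta^0,\dots,\theta^{t-1}\in G,\ \theta^t\in E)\le CD^{\nu-1}\varrho^t\int_E\varphi\,dm.\tag{A.12}$$

We check that $\int_{G^c}\varphi\,dm<\infty$. The measure $\varphi\,dm$ is finite on bounded sets because $2+\nu<3$. On the slab $|x_3|\le M$, its density is at most
$$C\,\frac{|x_1|^{-\nu}+|x_2|^{-\nu}}{x_1^2+x_2^2},$$
which is integrable outside the unit disc of the $(x_1,x_2)$-plane. The other two slabs are treated in the same way.

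Summing (A.12) over $t$ with $E=G^c$ shows that the run ever visits $G^c$ with probability at most $CD^{\nu-1}\le C/\sqrt D$.

Finally, take $E=\{\|x\|\le\varrho^{-t/2}\}$. Then $\int_E\varphi\,dm\le C\varrho^{-t/2}$, so the bounds (A.12) are summable. By the Borel–Cantelli lemma, almost every run that stays in $G$ has $\|\theta^t\|>\varrho^{-t/2}$ for all large $t$. Hence $\liminf_tt^{-1}\log R_t\ge c\alpha/2$, which is the claim after renaming $c$. $\square$
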